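# Admissible Weights for the Parallel Viscosity Method: An Exact Criterion for Two Strict Pseudo-Contractions and No Borel Criterion for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the parallel viscosity method for a mixed equilibrium problem and $N$ strict pseudo-contractions that have a common solution in a Hilbert space. The other parameters are fixed and satisfy the usual bounds. We ask which sequences of weights guarantee strong convergence to the intended solution. For $N\le2$ we give an explicit necessary and sufficient condition, which is also exact for every $N$ in finite dimension. For $N\ge3$ in general Hilbert spaces we prove that the admissible weight sequences do not form a Borel set, even among positive, slowly varying weights. Hence no condition built from countably many limits, series and inequalities characterizes them. When the equilibrium problem is absent, they form a complete coanalytic set.

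*AMS Mathematics Subject Classification:* 47H09, 47J25, 03E15.

*Key words and phrases:* strict pseudo-contraction, mixed equilibrium problem, parallel method, viscosity method, coanalytic set.

## 1. Introduction

Let $H$ be a real Hilbert space and $C\subseteq H$ a nonempty closed convex set. For $0\le k<1$, a mapping $T:C\to C$ is a *$k$-strict pseudo-contraction* if $B=I-T$ satisfies
$$\langle Bx-By,x-y\rangle\ge\tfrac{1-k}{2}\|Bx-By\|^2,\qquad x,y\in C.\tag{1}$$
Its fixed point set is denoted by $F(T)$. Given $F:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R\cup\{+\infty\}$, we write $MEP(F,\varphi)$ for the set of $x\in C$ such that $F(x,y)+\varphi(y)\ge\varphi(x)$ for all $y\in C$.

In 2007, López Acedo and Xu [12] studied the parallel method, which treats strict pseudo-contractions $T_1,\dots,T_N$ through the averages $\sum_i\eta_i^{(n)}T_i$. Peng, Liou and Yao [13] combined it with viscosity approximation and an equilibrium problem. Jitpeera, Inchan and Kumam [10] then introduced the scheme
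$$
\begin{aligned}
&F(u_n,y)+\varphi(y)-\varphi(u_n)+\tfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\
&y_n=\gamma_nu_n+(1-\gamma_n)\textstyle\sum_{i=1}^N\eta_i^{(n)}T_iu_n,\\
&x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)y_n,
\end{aligned}\tag{2}
$$
where $f$ is a contraction and $A$ is strongly positive. The target is the point $z$ of $\Theta=\bigcap_iF(T_i)\cap MEP(F,\varphi)$ determined by
$$\langle(A-\gamma f)z,p-z\rangle\ge0\quad\forall p\in\Theta.\tag{3}$$

For the viscosity parameters the exact conditions are known. Halpern [8] showed that $\alpha_n\to0$ and $\sum\alpha_n=\infty$ are necessary for his iteration. Chidume and Chidume [5] and Suzuki [16] showed that they suffice for one averaged mapping. The weights, on the other hand, are usually taken to be constant or bounded away from zero [4, 12, 15]. For projections in finite dimension and without viscosity, Aharoni and Censor [1] needed only $\sum_n\eta_i^{(n)}=\infty$.

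Theorem 1 of [10] goes further. It asks only that the weights be positive and satisfy

**(V)** $\ \eta_i^{(n+1)}-\eta_i^{(n)}\to0$ for each $i$.

Its proof, however, uses that limit points of the weights are positive, which does not follow. Theorem 1(a) below shows that the statement fails, for instance, when $\eta_2^{(n)}=2^{-n}$. This raises the question of the exact condition on the weights.

For $I\subseteq\mathbb N$ put $\alpha(I)=\sum_{n\in I}\alpha_n$ and $\eta_i(I)=\sum_{n\in I}\eta_i^{(n)}$. Intervals of indices are always finite. Consider the window condition

**(W)** $\ \displaystyle\lim_{n\to\infty}\inf\{\eta_i(I):I\subseteq[n,\infty)\text{ an interval},\ \alpha(I)\ge\delta\}=\infty$ for every $i$ and every $\delta>0$.

Under the standing assumptions of Section 2 we prove the following.

- Condition (W) is necessary. It is sufficient if $N\le2$ or $\dim H<\infty$ (Theorem 1).
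- For $N\ge3$, no Borel condition on the weights is necessary and sufficient in general Hilbert spaces, even when (V) is assumed (Theorem 2 and Corollary 1).

The usual control conditions, such as $\sum_n|\eta_i^{(n+1)}-\eta_i^{(n)}|<\infty$ or $\alpha_n/\eta_i^{(n)}\to0$, are Borel, and so are all countable combinations of them. Thus for three mappings every convergence theorem of the usual form omits some weights for which the method always converges. We are not aware of an earlier result of this type for an iterative method.

Two ingredients come from earlier work. Lemma 7 adapts the comparison of successive weak limits used for unrestricted products by Dye, Kuczumow, Lin and Reich [6]; see also [3]. Prescribing an orbit and then extending the mapping goes back to Genel and Lindenstrauss [7], and slowly turning weakly null orbits appear in [7, 9]; see also [2].

## 2. Preliminary

We fix $k\in[0,1)$ and parameter sequences such that

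**(C1)** $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

**(C2)** $\beta_n\ge0$, $\sup\beta_n<1$, $k<\inf\gamma_n\le\sup\gamma_n<1$ and $\inf r_n>0$.

Put $\lambda_n=(1-\beta_n)(1-\gamma_n)$. Then $\lambda_n\le1$ and $\inf\lambda_n>0$.

A *problem* consists of the following data, as in [10], with $\Theta\ne\emptyset$.

- The mappings $T_1,\dots,T_N:C\to C$ are $k$-strict pseudo-contractions, and $x_1\in H$.
- The mapping $f:H\to H$ is a contraction with coefficient $\kappa$. The bounded linear operator $A$ satisfies $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and $\gamma>0$ satisfies $\mu:=\bar\gamma-\gamma\kappa>0$.
- The function $\varphi$ is proper, convex and lower semicontinuous. The bifunction $F$ satisfies $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$. It is weakly upper semicontinuous in $x$, and convex and lower semicontinuous in $y$.
- Either $C$ is bounded, or for all $x\in H$ and $r>0$ there is $y\in C$ such that $F(u,y)+\varphi(y)+r^{-1}\langle y-u,u-x\rangle<\varphi(u)$ for all $u\in C$ outside a bounded set.

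Let $\mathcal W_N$ be the Polish space of sequences $\eta=(\eta^{(n)})$ of positive probability vectors in $\mathbb R^N$, with the product topology. We call $\eta$ *admissible* if (2) gives $x_n\to z$ in norm for every problem.

We use three known results.

**Lemma 1** ([14]). *The first line of (2) has a unique solution $u_n=J_{r_n}x_n$ in $C$. Each $J_r$ is firmly nonexpansive, and its fixed point set is the closed convex set $MEP(F,\varphi)$.*

**Lemma 2** (Kirszbraun–Valentine [17], applied to $I-2B$). *A mapping $B$ from a subset of $H$ into $H$ that satisfies*
$$\langle By-By',y-y'\rangle\ge\|By-By'\|^2\tag{4}$$
*has an extension to $H$ satisfying (4). For this extension, $B$ and $I-B$ are firmly nonexpansive.*

A *tree* is a set of finite sequences of natural numbers that is closed under taking prefixes. It is *well founded* if it has no infinite branch. Trees carry the topology of pointwise convergence of their indicator functions.

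**Lemma 3** ([11, Theorem 27.1]). *The well-founded trees form a complete coanalytic set. In particular, this set is not Borel.*

In the rest of this section a problem and $\eta\in\mathcal W_N$ are fixed. We write $B_i=I-T_i$, and $M$ denotes constants independent of $n$.

**Lemma 4.** *Suppose that $u_n\rightharpoonup\xi$ along a subsequence. If $B_iu_n\to0$ along it, then $\xi\in F(T_i)$. If $x_n-u_n\to0$ along it, then $\xi\in MEP(F,\varphi)$.*

*Proof.* For the first assertion, pass to the limit in (1) with $x=u_n$ and $y=\xi$. For the second, put $v=J_1\xi$. Adding the inequalities that define $u_n$ and $v$ gives
$$\langle (x_n-u_n)/r_n-(\xi-v),\,u_n-v\rangle\ge0.$$
In the limit, $\xi=v$. ∎

**Lemma 5.** *Put $a_n=\|x_n-z\|^2$, $g=\gamma f(z)-Az$ and*
$$d_n=\|x_n-u_n\|^2+\textstyle\sum_i\eta_i^{(n)}\|B_iu_n\|^2.$$
*The sequence $(x_n)$ is bounded, and there is $c>0$ such that, for large $n$,*
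$$a_{n+1}\le(1-\mu\alpha_n)a_n-cd_n+2\alpha_n\langle g,x_n-z\rangle+M\alpha_n^2.\tag{5}$$
*There is also a constant $M_0$ such that, for all $\xi\in MEP(F,\varphi)$,*
$$\|x_{n+1}-\xi\|\le\|x_n-\xi\|+\sum_{i:\,\xi\notin F(T_i)}\eta_i^{(n)}\|B_iu_n\|+M_0\alpha_n.\tag{6}$$

*Proof.* Write $x_{n+1}=\tilde x_n+\alpha_nh_n$, where $\tilde x_n=\beta_nx_n+(1-\beta_n)y_n$ and $h_n=\gamma f(x_n)-Ay_n$. If $\xi\in F(T_i)$ for all $i$ in a set $J$, then (1) and convexity give
$$\Big\|u_n-(1-\gamma_n)\sum_{i\in J}\eta_i^{(n)}B_iu_n-\xi\Big\|^2\le\|u_n-\xi\|^2-(1-\gamma_n)(\gamma_n-k)\sum_{i\in J}\eta_i^{(n)}\|B_iu_n\|^2.\tag{7}$$
With Lemma 1 and (C2), this yields $\|\tilde x_n-z\|^2\le a_n-2cd_n$ for some $c>0$. Moreover $\|x_n-y_n\|^2\le2d_n$, and so $\|h_n\|\le M(1+\sqrt{a_n})$. Since $A-\gamma f$ is $\mu$-strongly monotone,
$$\langle h_n,\tilde x_n-z\rangle\le-\mu a_n+\langle g,x_n-z\rangle+M\sqrt{d_n}\,(1+\sqrt{a_n}).$$
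Expanding $a_{n+1}$ and using Young's inequality, we get
$$a_{n+1}\le(1-2\mu\alpha_n)a_n-cd_n+2\alpha_n\langle g,x_n-z\rangle+M\alpha_n^2(1+a_n).$$
This gives (5). It follows that $a_{n+1}\le(1-\mu\alpha_n/2)a_n+M\alpha_n$ for large $n$, so $(x_n)$ is bounded. Finally, (7) gives (6) with $M_0=\sup\|h_n\|$. ∎

In particular, $x_n\to z$ implies $d_n\to0$ and hence $u_n\to z$.

Let $\Theta_0$ be the intersection of $\Theta$ with the closed span of $z,x_1,x_2,\dots$, and let $(p_l)$ be dense in $\Theta_0$. Put
$$D_n=d_n+\sum_{l\ge1}2^{-l}\big(\|x_n-p_l\|-\|x_{n+1}-p_l\|+M_0\alpha_n\big),\qquad D(I)=\sum_{n\in I}D_n.$$
Each term in parentheses is nonnegative by (6). Telescoping and (5) give
$$D(I)\le M(1+\alpha(I))\quad\text{for every interval }I.\tag{8}$$

**Lemma 6.** *Suppose that $x_n\not\to z$. Then there are $\delta>0$, a set $S\subseteq\mathbb N$ and intervals $I_\nu$ with $\min I_\nu\to\infty$ such that:*

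*(a) $\alpha(I_\nu)\le1$ and $\alpha(S\cap I_\nu)\ge\delta$;*

*(b) no weak cluster point of $(x_n)_{n\in S}$ lies in $\Theta$;*

*(c) $\min_i\eta_i^{(n)}\le MD_n$ for all large $n\in S$.*

*Proof.* Let $S_\delta=\{n:\langle g,x_n-z\rangle\ge\delta\}$, and suppose that (a) cannot be achieved with $S=S_\delta$ for any $\delta>0$. Cut a tail of $\mathbb N$ into consecutive intervals $I$ with $1/2\le\alpha(I)\le1$. Then
$$\sum_{n\in I}\alpha_n\big(2\langle g,x_n-z\rangle^++M\alpha_n\big)\to0.$$
By (5), the values of $a_n$ at consecutive left endpoints satisfy $a'\le e^{-\mu/2}a+o(1)$, and the intermediate values are at most $a+o(1)$. Hence $a_n\to0$, a contradiction.

So (a) holds for some $S=S_\delta$, and (b) follows from (3). If (c) failed, then $x_n-u_n$ and all $B_iu_n$ would tend to zero along a subsequence of $S$. By Lemma 4 this contradicts (b). ∎

**Lemma 7.** *Let $P_\nu$ be intervals with $\alpha(P_\nu)+D(P_\nu)\to0$. For a fixed $R$, let $n^0_\nu\le\dots\le n^R_\nu$ belong to $P_\nu$, with $n^0_\nu\to\infty$ and $x_{n^r_\nu}\rightharpoonup\xi^r$. Assume that, for every $r<R$ and every $i$, either $\xi^r\in F(T_i)$ or $\eta_i([n^r_\nu,n^{r+1}_\nu))$ is bounded in $\nu$. If $\xi^R\in\Theta$, or if $\dim H<\infty$, then $\xi^0=\xi^R$.*

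*Proof.* By Lemma 4, each $\xi^r$ lies in $MEP(F,\varphi)$. We may assume that $V_r=\lim_\nu\|x_{n^r_\nu}-\xi^r\|^2$ exists. Sum (6) with $\xi=\xi^r$ and use
$$\sum_{n\in I}\eta_i^{(n)}\|B_iu_n\|\le\sqrt{\eta_i(I)D(I)}.$$
We obtain
$$V_{r+1}+\|\xi^{r+1}-\xi^r\|^2=\lim_\nu\|x_{n_\nu^{r+1}}-\xi^r\|^2\le V_r.$$
In finite dimension every $V_r$ is zero, and the conclusion follows.

In general, the definition of $D_n$ shows that the oscillation of $\|x_n-p_l\|$ on $P_\nu$ tends to zero for each $l$. By density the same holds for every point of $\Theta_0$. If $\xi^R\in\Theta$, then $\xi^R\in\Theta_0$, so
$$V_R=\lim_\nu\|x_{n^0_\nu}-\xi^R\|^2=V_0+\|\xi^0-\xi^R\|^2.$$
Since $V_R\le V_0$, we have $\xi^0=\xi^R$. ∎

## 3. Strong convergence theorem

**Theorem 1.** *Assume (C1) and (C2), and let $\eta\in\mathcal W_N$.*

*(a) If (W) fails, then $x_n\not\to z$ for a problem with $H=\mathbb R$.*

*(b) If (W) holds, then $x_n\to z$ for every problem with $N\le2$ and for every problem with $\dim H<\infty$.*

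*In particular, for $N\le2$ the sequence $\eta$ is admissible if and only if it satisfies (W).*

*Proof.* (a) There are an index $i$ and intervals $I_\nu$ with $\min I_\nu\to\infty$, $\alpha(I_\nu)\ge\delta>0$ and $\eta_i(I_\nu)\le M$. Take $C=H=\mathbb R$, $F=0$, $\varphi=0$, $A=I$, $\gamma=1$ and $f\equiv1$. Let $T_i=0$ and let the other mappings be the identity. Then $z=0$ and
$$x_{n+1}-x_n=-\lambda_n\eta_i^{(n)}x_n+\alpha_n(1-y_n).$$
If $x_n\to0$, summation over $I_\nu$ gives $0\ge\delta$ in the limit, which is false.

(b) Suppose that $x_n\not\to z$, and apply Lemma 6. By (W) we can choose $\delta_\nu\to0$ so slowly that, from $\min I_\nu$ on, $\alpha_n\le\delta_\nu$ and every interval $I$ with $\alpha(I)\ge\delta_\nu$ has $\eta_i(I)\ge1$ for all $i$.

Cut $[\min I_\nu,\infty)$ into consecutive pieces of $\alpha$-mass between $\delta_\nu$ and $2\delta_\nu$. At least $\delta/(2\delta_\nu)$ pieces meet $S\cap I_\nu$. By (8), one of them forms with its successor an interval $P_\nu$ such that $\alpha(P_\nu)+D(P_\nu)\le M\delta_\nu$. Choose $n^0\in S$ in the first of these two pieces. We suppress $\nu$ and pass to subsequences when needed. Then $x_{n^0}\rightharpoonup\xi^0\in MEP(F,\varphi)\setminus\Theta$.

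If $N=1$, then $B_1u_{n^0}\to0$, which is already a contradiction.

Let $N=2$. We may assume that $\eta_1^{(n^0)}\ge1/2$, so $\xi^0\in F(T_1)$. Let $n'\in P_\nu$ be the first index with $\eta_2([n^0,n'])\ge1/2$. For $n^0\le n<n'$ we have $\eta_1^{(n)}>1/2$. The differences of consecutive $u_n$ tend to zero uniformly on $P_\nu$, and $B_1$ is Lipschitz. Hence $B_1u_n\to0$ uniformly on $[n^0,n']$.

Some $n^1\in[n^0,n']$ satisfies $\|B_2u_{n^1}\|^2\le2D(P_\nu)$. Thus $x_{n^1}\rightharpoonup\xi^1\in\Theta$. Lemma 7 gives $\xi^0=\xi^1$, a contradiction.

Finally, let $\dim H<\infty$ and put $J=\{i:\xi^0\notin F(T_i)\}\neq\emptyset$. Let $n'$ be the first index with $\sum_{i\in J}\eta_i([n^0,n'])\ge1$. There are $i\in J$ and $n^1\in[n^0,n']$ with $\|B_iu_{n^1}\|^2\le D(P_\nu)$. Lemmas 4 and 7 give $\xi^0\in F(T_i)$, again a contradiction. ∎

## 4. Three or more mappings

**Theorem 2.** *Assume (C1) and (C2), and let $N\ge3$. There is a continuous map $\Lambda\mapsto\eta_\Lambda$ from the space of trees into $\mathcal W_N$, all of whose values satisfy (V), with the following properties.*

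*(a) If $\Lambda$ is well founded, then $\eta_\Lambda$ is admissible.*

*(b) If $\Lambda$ has an infinite branch, then $x_n\not\to z$ for a problem in which $H$ is separable, $C=H$, $F=0$, $\varphi=0$, $A=I$, $\gamma=1$, $f$ is constant and the $T_i$ are firmly nonexpansive.*

The idea is as follows. Three mappings, used in turn, carry a point around closed loops with almost no loss of norm. The point pauses weakly near a non-solution, and the viscosity term acts during the pause. By Lemma 7 this cannot persist if all three mappings are tested at once within boundedly many turns after the pause. The tree prescribes the position and strength of such tests, and an infinite branch provides a way to pass them all.

### 4.1. A polygonal path

Let $g_\theta\in L^2(\mathbb R)$ be the translates of a Gaussian with $\langle g_\theta,g_{\theta'}\rangle=e^{-(\theta-\theta')^2}$. Put $v_0=0$ and $v_i=\frac12e^{-2/i}g_{\log i}$ for $i\ge1$. For $l\ge i\ge1$,
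$$\frac{\langle v_{i+1},v_l\rangle}{\langle v_i,v_l\rangle}\ge\exp\Big(\frac2{i(i+1)}-\log^2\big(1+\tfrac1i\big)\Big)>1.$$
Hence the numbers
$$\chi_l=\min\{\langle v_{i+1}-v_i,v_{l'}\rangle:0\le i\le l,\ l'\in\{l,l+1\}\},\qquad l\ge1,$$
are positive. They satisfy $\chi_l\le\langle v_1,v_l\rangle\le1/4$ and tend to zero.

Regard the complex space $\ell^2(\mathbb C)$, with standard basis $(b_i)$, as a real Hilbert space. Let $\omega$ be a primitive cube root of unity, and put
$$\psi_t=\omega^t+\omega^{t+1},\qquad\zeta_t=\psi_0+\dots+\psi_{t-1}.$$
Then $|\psi_t|=1$, $|\zeta_t|\le1$, and $\zeta_t=0$ when $3\mid t$. Also $\operatorname{Re}(\psi_t\bar\omega^{t'})=1/2$ when $t'-t\equiv0$ or $1$. All congruences are modulo 3.

Choose recursively increasing positive multiples $L_i$ of 3 such that
$$2(1+\|Z_i\|)^2\le\chi_iL_i,\qquad\text{where }Z_i=4\sum_{l<i}L_lb_l.\tag{9}$$
Put $t_1=0$ and $t_{i+1}=t_i+L_i$, and call $[t_i,t_{i+1})$ *stage $i$*. In $L^2(\mathbb R)\oplus\ell^2(\mathbb C)$ define $w_{-1}=0$ and, for integers $t$ in stage $i$,
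$$w_t=v_i+\frac{t-t_i}{L_i}(v_{i+1}-v_i)+\frac{\omega^tb_i+\zeta_tZ_i}{L_i}.$$
Write $\Delta_t=w_{t+1}-w_t$.

**Lemma 8.** *The following statements hold.*

*(a) Let $t'$ be in stage $l$. If $l<i$ and $t'-j\equiv0$ or $1$, then $\langle\psi_jZ_i,w_{t'}\rangle\ge1$. If $l\ge i$, then $|\langle\psi_jZ_i,w_{t'}\rangle|\le\chi_i$ for every $j$.*

*(b) $\langle\Delta_t,w_{t'}\rangle\ge0$ if $t'\ge t$, and also if $t'-t\equiv0$ or $1$.*

*(c) $\langle\Delta_t,v_l\rangle\ge0$ if $t<t_l$.*

*(d) $\|w_t\|\le1$ and $\sum_t\|\Delta_t\|^2\le1$.*

*Proof.* (a) In the first case the inner product is at least $2-\|Z_l\|^2/L_l\ge1$. In the second its modulus is at most $\|Z_i\|^2/L_l\le\chi_i$.

(b) Let $t$ be in stage $i$ and $t'$ in stage $l$. Since $\zeta_{t_{i+1}}=0$,
$$L_i\Delta_t=v_{i+1}-v_i+\psi_tZ_i+E_t,\tag{10}$$
where $E_t$ lies in the complex span of $b_i,b_{i+1}$ and $\|E_t\|\le2$. If $l\ge i$, then (9) gives
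$$L_i\langle\Delta_t,w_{t'}\rangle\ge\chi_l-(2+\|Z_i\|)(1+\|Z_l\|)/L_l\ge0.$$
If $l<i$ and $t'-t\equiv0$ or $1$, then $E_t\perp w_{t'}$, and (a) gives $L_i\langle\Delta_t,w_{t'}\rangle\ge-\frac14+1$.

For $t=-1$ we have $\Delta_{-1}=v_1+b_1/L_1$, so $\langle\Delta_{-1},w_{t'}\rangle\ge\chi_l-(1+\|Z_l\|)/L_l\ge0$. The case $t'=-1$ is trivial.

Part (c) follows from (10) and the formula for $\Delta_{-1}$. In (d), the first bound follows from (9). The second follows from $\|w_{t+1}\|^2\ge\|w_t\|^2+\|\Delta_t\|^2$, which is (b) with $t'=t$. ∎

### 4.2. Loops

For $m\ge3$ put $\varepsilon_m=m^{-4}$. Choose integers $1<i_3<i_3'<i_4<i_4'<\cdots$ and write $\tau_m=t_{i_m}$ and $\tau_m'=t_{i'_m}$. We choose them so large that
$$\|\Delta_{\tau_m-1}\|\le\varepsilon_m,\quad 1/L_{i_m}\le\varepsilon_m,\quad\chi_{i'_m}\le\varepsilon_m,\quad\langle v_{i_m},v_l\rangle\le\varepsilon_m\ \ (l\ge i_m').\tag{11}$$

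Let $H$ be obtained from $L^2(\mathbb R)\oplus\ell^2(\mathbb C)$ by adjoining new orthonormal vectors $e^m_t$, for $m\ge3$ and $-1\le t\le\tau_m$. We call them *tags*. Put
$$\rho(w)=\sqrt{4-\|w\|^2},\qquad P^m_t=w_t+\rho(w_t)e^m_t.$$
*Loop $m$* consists of the *ordinary arcs*
$$\Gamma^m_t(s)=w_t+s\Delta_t+\rho(w_t+s\Delta_t)\big(\cos\tfrac{\pi s}2\,e^m_t+\sin\tfrac{\pi s}2\,e^m_{t+1}\big),\qquad-1\le t<\tau_m,$$
and the *closing arc*
$$X^m(s)=\cos\tfrac{\pi s}2\,\big(v_{i_m}+\rho(v_{i_m})e^m_{\tau_m}\big)+2\sin\tfrac{\pi s}2\,e^m_{-1}.$$
The parameter interval is $[0,1-\varepsilon_m]$ for $\Gamma^m_{-1}$, $\Gamma^m_{\tau_m-1}$ and $X^m$, and $[0,1]$ for the other arcs.

All arcs lie on the sphere of radius 2, and their first two derivatives are bounded by an absolute constant. In the cyclic order $\Gamma^m_{-1},\dots,\Gamma^m_{\tau_m-1},X^m$, each arc ends where the next begins, apart from three gaps of size $O(\varepsilon_m)$.

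The arc $\Gamma_t^m$ has the *colour* $j\in\{1,2,3\}$ with $j\equiv t$. A closing arc has all three colours. We list all arcs by increasing $m$, and within loop $m$ in the order
$$\Gamma^m_0,\ \dots,\ \Gamma^m_{\tau_m-1},\ X^m,\ \Gamma^m_{-1}.$$
The words *earlier* and *later*, applied to arcs, refer to this list.

For an arc $\Gamma$ of loop $m$ and a colour $j$ of $\Gamma$, define
$$U_j(s)=c_\Gamma\Gamma(s)-\Gamma'(s)-Y_j.$$
Here $c_\Gamma=\varepsilon_m/\tau_m$ and $Y_j=0$ for an ordinary arc, while $c_\Gamma=2\varepsilon_m$ and $Y_j=\psi_jZ_{i'_m}$ for the closing arc. In the latter case $Y_1+Y_2+Y_3=0$.

**Lemma 9.** *Let $\Gamma$ be an arc of loop $m$ with colour $j$.*

*(a) $\langle U_j(s)-U_j(s'),\Gamma(s)-\Gamma(s')\rangle\ge c_\Gamma(s-s')^2$.*

*(b) There is $\delta_\Gamma>0$ such that $\langle U_j(s),\Gamma(s)-y\rangle\ge\delta_\Gamma$ for all $s$ in each of these cases:*

- *$y=0$, or $y$ lies on a later arc with colour $j$;*
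- *$j=2$ and $y=P_0^{m'}$ for some $m'$;*
- *$j=1$ and $y=P^{m'}_{\tau'_l}$ with $m\le l<m'$.*

*Proof.* (a) Put $h=s'-s$ and note that $\cos\frac{\pi h}2\le1-h^2$. This gives $\|\Gamma(s)-\Gamma(s')\|\ge|h|$. As $\Gamma'\perp\Gamma$, it remains to show that
$$\Phi:=\langle\Gamma'(s),\Gamma(s')\rangle+\langle\Gamma'(s'),\Gamma(s)\rangle\ge0.$$
A closing arc is part of a great circle, so there $\Phi=0$.

For $\Gamma=\Gamma^m_t$ put $q_s=\langle\Delta_t,w_t+s\Delta_t\rangle\ge0$ and $\rho_s=\rho(w_t+s\Delta_t)\ge\sqrt3$. Then
$$\frac{d\rho_s}{ds}=-\frac{q_s}{\rho_s},\qquad q_{s'}-q_s=h\|\Delta_t\|^2,\qquad\rho_s^2-\rho_{s'}^2=h(q_s+q_{s'}).$$
Therefore
$$
\begin{aligned}
\Phi&=q_s+q_{s'}-\Big(q_s\frac{\rho_{s'}}{\rho_s}+q_{s'}\frac{\rho_s}{\rho_{s'}}\Big)\cos\frac{\pi h}2\\
&=(q_s+q_{s'})\Big[1-\Big(1+\frac{(\rho_s-\rho_{s'})^2+h^2\|\Delta_t\|^2}{2\rho_s\rho_{s'}}\Big)\cos\frac{\pi h}2\Big].
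\end{aligned}
$$
Since $|\rho_s-\rho_{s'}|\le|h|$ and $\|\Delta_t\|\le1$, the bracket is at least $1-(1+h^2)(1-h^2)\ge0$.

(b) We have $Y_j\perp\Gamma(s)$. So the inner product equals $4c_\Gamma$ for $y=0$, and for $\|y\|=2$ it equals
$$\tfrac12c_\Gamma\|\Gamma(s)-y\|^2+\langle\Gamma'(s)+Y_j,y\rangle.\tag{12}$$

Suppose first that $\Gamma$ and $y$ have no tag in common. The tag components of $\Gamma(s)$ and $y$ have norm at least $\sqrt3$, so the first term is at least $3c_\Gamma$. If $\Gamma$ is ordinary, the second term is nonnegative by Lemma 8(b) and (c).

If $\Gamma=X^m$, the second term is the value at $y$ of the linear functional
$$\big\langle\psi_jZ_{i'_m}-\tfrac\pi2\sin\tfrac{\pi s}2\,v_{i_m},\ \cdot\ \big\rangle.$$
By Lemma 8(a), this functional is nonnegative at $w_{t'}$ when $t'<\tau'_m$ and $t'-j\equiv0$ or $1$. By Lemma 8(a) and (11), it is at least $-3\varepsilon_m$ at $w_{t'}$ for $t'\ge\tau_m'$ and at $v_l$ for $l\ge i'_m$. These cases cover every $y$ in question, by convexity. Hence (12) is at least $3\varepsilon_m$.

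A common tag occurs in only three cases. In each of them $\Gamma(s)$ has a coordinate of size at least $\varepsilon_m$ on a tag absent from $y$. So it suffices to show that the second term of (12) is nonnegative.

- *$\Gamma=\Gamma^m_{\tau_m-1}$ and $y\in X^m$.* The $e^m_{\tau_m}$-coordinate of $\Gamma'(s)$ is at least $\varepsilon_m-\|\Delta_{\tau_m-1}\|\ge0$. The remaining contribution is nonnegative by Lemma 8(c).
- *$\Gamma=X^m$, $j=2$ and $y\in\Gamma^m_{-1}$.* The $e^m_{-1}$-coordinates of $\Gamma'(s)$ and $y$ are nonnegative, and the functional above is nonnegative at $w_0$.
- *$\Gamma=\Gamma^m_{-1}$ and $y=P^m_0$.* Here $\langle\Gamma'(s),y\rangle\ge\|w_0\|^2(1-s\rho_1/\rho_s)\ge0$. ∎

### 4.3. The mappings

Put $\theta_m=\|w_0\|^2/(6m^3)$ and $M_\Gamma=1+\max_{j,s}\|U_j(s)\|$. Following the list, give each arc $\Gamma$, say of loop $m$, a *speed* $\sigma_\Gamma>0$ so small that:

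- the mappings $\Gamma(s)\mapsto\sigma_\Gamma U_j(s)$ satisfy (4), which is possible by Lemma 9(a);
- $4\sigma_\Gamma M_\Gamma^2\le\delta_\Gamma$;
- $6\sigma_\Gamma M_\Gamma$ is at most $\theta_m$, at most $\varepsilon_m/\tau_m$, and at most $\sigma_{\tilde\Gamma}\delta_{\tilde\Gamma}/2$ for every earlier arc $\tilde\Gamma$.

None of these choices depends on a tree.

**Lemma 10.** *For any integers $3\le m_0<m_1<\cdots$ there are $B_1,B_2,B_3:H\to H$ satisfying (4) and $B_j0=0$ such that, for every $h\ge1$ and $m=m_h$:*

*(a) $B_j\Gamma(s)=\sigma_\Gamma U_j(s)$ for each arc $\Gamma$ of loop $m$ with colour $j$;*

*(b) $B_2P_0^m=0$;*

*(c) $B_1y=\theta_{m_i}y$ for $y=P^m_{\tau'_{m_{i-1}}}$ and $1\le i\le h$.*

*Proof.* By Lemma 2 it suffices to check (4), for each $j$, on the prescribed points. It holds for two points of the same arc. For other pairs put
$$Q(y,y')=\langle B_jy,y-y'\rangle-2\|B_jy\|^2.$$
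It is enough to show that $Q(y,y')+Q(y',y)\ge0$.

If $y$ lies on $\Gamma$, then always $Q(y,y')\ge-6\sigma_\Gamma M_\Gamma$. If in addition $y'$ is one of the points in Lemma 9(b), then $Q(y,y')\ge\sigma_\Gamma\delta_\Gamma/2$. By the choice of speeds, this settles all pairs that do not involve a point from (c).

Let $y$ be a point from (c), with index $i$. Its tag has an index that is divisible by 3 and smaller than $\tau_m$. So that tag occurs in no other point prescribed for $B_1$, and
$$Q(y,y')\ge3\theta_{m_i}-8\theta_{m_i}^2\ge\theta_{m_i}.$$
It remains to treat $y'$ on an arc of some loop $m_{h'}$. If $h'<i$, then $Q(y',y)\ge0$ by Lemma 9(b). If $h'\ge i$, then $Q(y',y)\ge-\theta_{m_{h'}}\ge-\theta_{m_i}$. ∎

### 4.4. The weights

Enumerate the finite sequences of natural numbers as $\mathbf s_3,\mathbf s_4,\dots$, so that each comes after its proper prefixes. We first define weights on the three colours. To an ordinary arc we associate the vertex of the simplex given by its colour. To a closing arc we associate $(\frac13,\frac13,\frac13)$.

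*Block $m$* is an interval of indices made of $m^2$ consecutive *rounds*. A round treats the arcs $\Gamma^m_{-1},\Gamma^m_0,\dots,\Gamma^m_{\tau_m-1},X^m$ in this order. Each arc $\Gamma$ receives two periods.

1. A *transition* of $m$ steps. At its $r$-th step the weight vector is $1-r/m$ times that of the cyclically preceding arc plus $r/m$ times that of $\Gamma$.
2. A *run*, with the weight vector of $\Gamma$. It ends as soon as $\sigma_\Gamma\sum\lambda_n$, summed over the run, reaches the length of the parameter interval of $\Gamma$.

Immediately after the run of $\Gamma_{-1}^m$ we insert a *pause*. It keeps all weight on colour 2 and ends as soon as its $\alpha$-mass reaches $m^{-2}$.

Next we insert the *tests*. Let $m_0<\dots<m_h=m$ be the indices of all prefixes of $\mathbf s_m$. For $1\le i\le h$ and $t=\tau'_{m_{i-1}}$, modify the first step of the transition into $\Gamma^m_t$, in every round, by moving weight $m_i/m^2$ from colour 2 to colour 1. The weight vector at this step becomes
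$$\Big(\frac{m_i}{m^2},\ 1-\frac1m-\frac{m_i}{m^2},\ \frac1m\Big).\tag{13}$$

Since $\inf\lambda_n>0$, the number of steps of block $m$ outside pauses has a bound $K_m$ that does not depend on where the block starts. Place the blocks in increasing order, and start block $m$ so late that $\alpha_n\le1/(m^2K_m)$ from then on. Then the steps of block $m$ outside pauses have total $\alpha$-mass at most $m^{-2}$, and each round has $\alpha$-mass at most $3m^{-2}$.

Given a tree $\Lambda$, call block $m$ *active* if $\mathbf s_m\in\Lambda$. Let $\bar\eta^{(n)}$ be the vector just described on active blocks, and $(\frac13,\frac13,\frac13)$ at all other indices. Form
$$(1-2^{-n})\bar\eta^{(n)}+2^{-n}(\tfrac13,\tfrac13,\tfrac13).$$
Give its first two entries to $T_1$ and $T_2$, and divide the third equally among $T_3,\dots,T_N$. This defines $\eta_\Lambda\in\mathcal W_N$.

The positions of the blocks do not depend on $\Lambda$, so $\Lambda\mapsto\eta_\Lambda$ is continuous. The increments of $\bar\eta$ are $O(1/m)$ on block $m$, including its ends, and vanish elsewhere. Hence (V) holds.

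### 4.5. Proof of Theorem 2

*Proof of (a).* Let $\Lambda$ be well founded. Suppose that $x_n\not\to z$ for some problem, and apply Lemma 6.

Outside active blocks the weights are bounded below. By Lemma 6(c) and (8), $S\cap I_\nu$ contains only boundedly many such indices, so their $\alpha$-mass tends to zero. The steps of blocks outside pauses have finite total $\alpha$-mass. Thus, for large $\nu$, the active rounds whose pause meets $S\cap I_\nu$ have total $\alpha$-mass at least $\delta/2$. They lie in an interval of $\alpha$-mass at most 2.

By (8), one of these rounds, say $P_\nu$ in block $m(\nu)$, satisfies
$$D(P_\nu)\le M\alpha(P_\nu)\le3M/m(\nu)^2.\tag{14}$$
Clearly $m(\nu)\to\infty$.

The finite sequences that are prefixes of $\mathbf s_{m(\nu)}$ for infinitely many $\nu$ form a nonempty subtree of $\Lambda$. Since $\Lambda$ is well founded, this subtree has a maximal element $\mathbf s_l$. Pass to a subsequence along which $\mathbf s_l$ is a proper prefix of $\mathbf s_{m(\nu)}$. Let $m'(\nu)$ be the index of the next longer prefix. By maximality, $m'(\nu)\to\infty$.

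Choose $n^0_\nu\in S$ in the pause of $P_\nu$. For $0\le t\le\tau'_l$, let $n_\nu^{t+1}$ be the first step of the transition into $\Gamma_t^{m(\nu)}$ in this round. The number $R=\tau_l'+1$ does not depend on $\nu$, so we may assume that $x_{n^r_\nu}\rightharpoonup\xi^r$ for $0\le r\le R$.

By (14) and Lemma 4, $\xi^0\in F(T_2)$. On $[n^0_\nu,n^1_\nu)$ the other colours have bounded total weight.

At step $n_\nu^{t+1}$, the colours congruent to $t-1$ and $t$ have weight at least $1/(2m(\nu))$. By (14), the corresponding $\|B_iu_n\|^2$ are $O(1/m(\nu))$. Hence $\xi^{t+1}$ is fixed by all mappings of these two colours. For $t<\tau'_l$, the remaining colour has bounded total weight on $[n^{t+1}_\nu,n^{t+2}_\nu)$.

Finally, $n^R_\nu$ is a test step. By (13) and (14),
$$\|B_1u_{n_\nu^R}\|^2=O(1/m'(\nu))\to0,$$
so $\xi^R\in\Theta$. Lemma 7 gives $\xi^0\in\Theta$, contrary to Lemma 6(b).

*Proof of (b).* Let $m_0<m_1<\cdots$ be the indices of all prefixes of an infinite branch of $\Lambda$. Take $B_1,B_2,B_3$ from Lemma 10. Put $T_j=I-B_j$ for $j\le3$, $T_i=T_3$ for $i>3$, and $f\equiv w_0$. Take the other data as in the statement, with any $x_1$. Then $0\in\Theta$, $z=P_\Theta w_0$, and (2) reads
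$$x_{n+1}=W_nx_n+\alpha_n(w_0-y_n),\qquad W_n=I-\lambda_n\textstyle\sum_i\eta_i^{(n)}(I-T_i).$$
Each $W_n$ is nonexpansive and fixes every point of $\Theta$.

*Step 1: an approximate orbit.* On block $m=m_h$, $h\ge1$, define $\hat x_n$ as follows.

- During a transition into $\Gamma$, put $\hat x_n=\Gamma(0)$.
- During a run of $\Gamma$, put $\hat x_n=\Gamma(\sigma_\Gamma\sum\lambda_{n'})$, the sum being over the preceding steps of that run.
- During a pause, put $\hat x_n=P^m_0$.
- At the index following the block, put $\hat x_n=P_{-1}^m$.

We estimate $\epsilon_n=\|\hat x_{n+1}-W_n\hat x_n\|$ over one round, with absolute constants. The correction $2^{-n}$ in the weights contributes $O(2^{-n})$, so we may compute with $\bar\eta$.

On a run, $\sum_j\bar\eta_j^{(n)}B_j\Gamma(s)=\sigma_\Gamma(c_\Gamma\Gamma(s)-\Gamma'(s))$. For the closing arc this uses $Y_1+Y_2+Y_3=0$. By Taylor's formula, the run contributes $O(c_\Gamma+\sigma_\Gamma)$ plus the gap that follows $\Gamma$. The pause contributes nothing, by Lemma 10(b).

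Apart from tests, a transition involves only the colours of the two arcs that it joins. Since the $B_j$ are nonexpansive, each of its $m$ steps contributes $O(\varepsilon_m/\tau_m)$ plus the gap between these arcs. By Lemma 10(c), the $i$-th test adds at most $2\theta_{m_i}m_i/m^2$.

A round has $\tau_m+2$ arcs and three gaps. It therefore contributes at most
$$O(m\varepsilon_m)+\frac2{m^2}\sum_{l\ge3}l\theta_l\le O(m^{-3})+\frac{\|w_0\|^2}{6m^2}.$$
So, as $h\to\infty$, the error over a round tends to zero, and
$$\sum_{n\in\text{block }m}\epsilon_n\le\tfrac16\|w_0\|^2+o(1).\tag{15}$$

*Step 2: $z=0$.* Let $p\in\Theta$. Following $\hat x_n$ from a pause to the end of its round gives
$$\|P_{-1}^m-p\|\le\|P_0^m-p\|+o(1).$$
Both $P_{-1}^m$ and $P_0^m$ have norm 2, while $P^m_{-1}\rightharpoonup0$ and $P_0^m\rightharpoonup w_0$. Hence $\langle w_0,p\rangle\le0$, and $z=0$.

*Step 3: $x_n\not\to0$.* Suppose that $x_n\to0$. Then also $y_n\to0$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ gives, uniformly on block $m_h$ as $h\to\infty$,
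$$\|x_{n+1}-\hat x_{n+1}\|^2\le\|x_n-\hat x_n\|^2+6\epsilon_n-2\alpha_n\langle w_0,\hat x_{n+1}\rangle+o(1)\alpha_n.$$
By Lemma 8(b) and (c) with $t=-1$, we always have $\langle w_0,\hat x_{n+1}\rangle\ge0$. During pauses this number equals $\|w_0\|^2$.

The pauses of the block have total $\alpha$-mass at least 1, and the block has $\alpha$-mass at most 3. At both ends of the block, $\|x_n-\hat x_n\|^2=4+o(1)$. Summing over the block and using (15), we obtain
$$0\le\|w_0\|^2-2\|w_0\|^2+o(1).$$
This is impossible, since $w_0\neq0$. ∎

### 4.6. Consequences

In the corollaries we assume (C1), (C2) and $N\ge3$.

**Corollary 1.** *Let $\mathcal B\subseteq\mathcal W_N$ be a Borel set. Then some $\eta$ satisfying (V) is either admissible and outside $\mathcal B$, or inadmissible and inside $\mathcal B$. In particular, (W) and (V) together do not imply admissibility.*

*Proof.* Otherwise, by Theorem 2, the well-founded trees would form the Borel set $\{\Lambda:\eta_\Lambda\in\mathcal B\}$, contrary to Lemma 3. The last assertion follows because (W) is a Borel condition that is necessary by Theorem 1(a). ∎

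**Corollary 2.** *For every countable collection of problems there are weights satisfying (V) such that (2) converges strongly to $z$ on each problem of the collection, but not on every problem.*

*Proof.* For a fixed problem, each $x_n$ depends continuously on $\eta$. So the weights that succeed on the whole collection form a Borel set containing all admissible weights. Apply Corollary 1. ∎

**Corollary 3.** *The weights for which $x_n\to z$ in every problem with $C=H$, $F=0$ and $\varphi=0$ form a complete coanalytic subset of $\mathcal W_N$.*

*Proof.* Theorem 2 reduces the well-founded trees continuously to this set. It remains to show that its complement is analytic.

By Lemma 6, $x_n\not\to z$ if and only if $(x_n)$ does not converge strongly to a common fixed point. This property is preserved when we restrict to a separable closed subspace that contains $x_1$ and $z$ and is invariant under $f$, $A$ and the $T_i$. It is also preserved when we add an orthogonal summand on which $f$ and the $T_i$ act as zero and $A$ acts as $\bar\gamma I$. So we may take $H=\ell^2$.

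Code Lipschitz mappings of $\ell^2$ by their values on a countable dense set. The problems, each with a specified common fixed point, then form a standard Borel space. The iterates $x_n$ and the residuals $\|x_n-T_ix_n\|$ are Borel functions of the problem and the weights. Failure means that $(x_n)$ is not Cauchy or that some residual does not tend to zero, which is a Borel condition. Its projection to $\mathcal W_N$ is analytic. ∎

**Remark.**

(1) For every $N$, the condition $\alpha_n/\min_i\eta_i^{(n)}\to0$ implies admissibility. Indeed, otherwise Lemma 6 and (8) would give $\delta\le\alpha(S\cap I_\nu)\le o(1)D(I_\nu)\to0$. Under (C1) and (C2), this gives a corrected form of [10, Theorem 1], with no assumption on the increments of the parameters.

(2) Condition (W) is much weaker. For $\alpha_n=1/n$ it says that $\sum_{n\le l\le(1+\delta)n}\eta_i^{(l)}\to\infty$ for all $i$ and $\delta>0$. For $N=2$ it allows $\eta_2^{(n)}=n^{-1/4}$ at the squares $n\ge4$ and $\eta_2^{(n)}=2^{-n}$ elsewhere.

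(3) For $N=2$, the two one-dimensional problems in the proof of Theorem 1(a) already decide admissibility. By Corollary 2, no countable collection of problems does so for $N=3$.

(4) The mappings in Theorem 2(b) are firmly nonexpansive. We have not determined whether the theorem remains true when they are required to be metric projections.
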